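# The Limits of Individual Calibration with Randomized Gaussian Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models often report uncertainty as a Gaussian, even when the label is far from Gaussian. Zhao, Ma and Ermon (2020) randomize such forecasts to calibrate them on each individual input, and ask how much sharpness this must cost. We answer the question for Gaussian forecasts that are free to use the conditional distribution of the label. For every such distribution, the least expected standard deviation at Wasserstein calibration error $\epsilon$ is a sub-Gaussian norm of the label with a fraction $\sqrt\epsilon$ of its mass trimmed, up to universal constants in both sharpness and error. In particular, exact calibration is possible if and only if the label is sub-Gaussian. With a single variance, Cramér's theorem allows exact calibration only for Gaussian labels. We show that a random mean and two variances, chosen by a fair coin, suffice for every bounded label. For some sub-Gaussian labels, no finite number of variances suffices.

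## 1 Introduction

Many systems, from tracking filters to risk reports, accept a prediction only as a mean and an error bar. The pair is read as a Gaussian distribution, and decisions rely on its quantiles being calibrated. Calibration is usually checked on average over inputs (Gneiting et al., 2007; Kuleshov et al., 2018), which can hide large errors on particular people or groups.

Zhao, Ma and Ermon (2020) ask for calibration on every input, and allow the forecaster to randomize. Their model maps an input and a random seed to a Gaussian, and is trained on a sufficient condition for individual calibration. In their experiments, better calibration comes with wider forecasts. They leave the characterization of this trade-off open.

The extra width has three possible sources. The model may be ignorant of the label distribution, the sufficient condition may be wasteful, or the Gaussian shape may be wrong. The last source sets a limit that no amount of data and no training method can pass. We determine this limit, up to universal constants, for every label distribution.

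The limit depends only on the tails. Skewness, multiple modes and atoms do not obstruct calibration: if the label distribution is known and sub-Gaussian, some randomized Gaussian forecast is *exactly* calibrated, with expected standard deviation of the order of the sub-Gaussian norm. With heavier tails exact calibration is impossible, and we find the rate at which forecasts must widen as the error $\epsilon$ shrinks. By comparison, meeting the sufficient condition of Zhao et al. requires width at least of order $1/\epsilon$ for every continuous label.

Our second result concerns how the forecaster must randomize. Gaussian forecasts that are monotone in the seed on the whole real line all have the same variance. Cramér's theorem then rules out exact calibration for every non-Gaussian label. We show that one additional coin flip removes this obstruction for all bounded labels. In probabilistic terms, for every bounded $Y$ there is a pair $(A,B)$, independent of $Y$, such that $A$ takes two positive values and $AY+B$ is standard normal.

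| Number of variances | Labels that can be calibrated exactly |
|---|---|
| One | Only Gaussian labels (Cramér; Proposition 2) |
| Two | Every bounded label, also with added Gaussian noise (Theorem 2) |
| Finitely many | Not every sub-Gaussian label (Theorem 3) |
| Countably many, or unrestricted | Precisely the sub-Gaussian labels (Corollary 1) |

*Table 1. Exact calibration at one input. The mean may be random, and the forecast may depend on the label distribution.*

## 2 Preliminary: Gaussian Forecasts and Sharpness

### 2.1 Notation

We write $\Phi$ and $\phi$ for the standard normal CDF and density, and $\phi_v$ for the density of $\mathcal N(0,v)$. The letter $N$ denotes a standard normal variable independent of the other variables in the same expression. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. A variable $Y$ is **sub-Gaussian** if $\mathbb E e^{Y^2/s^2}\le2$ for some $s>0$.

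### 2.2 Problem Setup

Individual calibration constrains each input separately. Until Section 5 we therefore fix an input $x$, and let $Y\sim P$ be its real-valued label.

A **Gaussian forecast** is a random distribution $\mathcal N(\mu,\sigma^2)$, where $(\mu,\sigma)\in\mathbb R\times(0,\infty)$ is independent of $Y$. Put $A=1/\sigma$ and $B=-\mu/\sigma$. The standardized residual is
$$Z=\frac{Y-\mu}{\sigma}=AY+B .$$

**Definition 1** (Individual calibration error; Zhao et al., 2020). The error of the forecast is the Wasserstein-1 distance between the law of $\Phi(Z)$ and the uniform law:
$$\mathrm{err}=\int_0^1\big|\Pr[\Phi(Z)\le r]-r\big|\,dr .$$
The forecast is **exact** if $\mathrm{err}=0$, that is, if $Z\sim\mathcal N(0,1)$.

We measure sharpness by the expected standard deviation, one of the two metrics used by Zhao et al.

**Definition 2** (Optimal sharpness). $S_P(\epsilon)$ is the infimum of $\mathbb E\sigma$ over Gaussian forecasts with $\mathrm{err}\le\epsilon$. It is infinite if there are none.

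**Definition 3** (Trimmed sub-Gaussian norm). For $0<u<1$, let $\ell_P(u)$ be the infimum of the lengths of closed intervals with $P$-mass at least $1-u$. For $0\le t<1$, let
$$\Gamma_P(t)=\sup_{u\in(0,1),\ u\ge t}\ \frac{\ell_P(u)}{\sqrt{\log(e/u)}},$$
and let $\Gamma_P(t)=0$ for $t\ge1$.

Thus $\Gamma_P(t)$ compares the tails of $P$ with Gaussian tails, down to probability $t$.

### 2.3 Background: The Monotone Sufficient Condition

Zhao et al. write the forecast CDF as $\bar h[x,R]$, with a seed $R$ uniform on $[0,1]$, and ask that it be monotone in the seed. They train on the loss
$$\mathrm{loss}=\mathbb E\big|\bar h[x,R](Y)-R\big| .$$
This is an upper bound on $\mathrm{err}$. Its advantage is that its average over inputs can be estimated from one label per input.

## 3 Impossibility Results for Gaussian Forecasters

We begin with a lower bound for all Gaussian forecasts, however they are obtained. All proofs are in Appendix A.

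**Proposition 1.** *Suppose a Gaussian forecast has $\mathrm{err}\le\epsilon$ and $\Pr[\sigma\le s]\ge1/2$. Then $s\ge\frac29\Gamma_P(8\sqrt\epsilon)$. In particular, $\mathbb E\sigma\ge\frac19\Gamma_P(8\sqrt\epsilon)$.*

The square root has a simple cause. If a fraction $u$ of labels lands far outside the forecast, the calibration curve is off by about $u$ on an interval of length about $u$.

The next two results concern the monotone approach. The first is a direct consequence of Cramér's theorem (1936): if a sum of two independent variables is Gaussian, then each is Gaussian, possibly degenerate.

**Proposition 2.** *Suppose each $\bar h[x,r]$ is a Gaussian CDF, and $\bar h[x,r](y)$ is nondecreasing in $r$ for every $y\in\mathbb R$. Then $\sigma$ is constant, and the forecast can be exact only if $P$ is Gaussian or a point mass.*

**Proposition 3.** *If a Gaussian forecast has $\mathrm{loss}\le\epsilon$, where $0<\epsilon\le1/128$, then $\mathbb E\sigma\ge\ell_P(1/4)/(640\,\epsilon)$.*

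Here $\ell_P(1/4)>0$ unless $P$ has an atom of mass at least $3/4$. Proposition 3 quantifies the observation of Zhao et al. that their condition is costly for noisy labels.

## 4 Individual Calibration with Randomized Variance

### 4.1 The Trade-off between Calibration and Sharpness

Up to constants, the tail obstruction of Proposition 1 is the only one.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every distribution $P$ on $\mathbb R$ and every $\epsilon\in[0,1]$,*
$$\tfrac19\,\Gamma_P(8\sqrt\epsilon)\ \le\ S_P(\epsilon)\ \le\ C\,\Gamma_P(c\sqrt\epsilon).$$

**Corollary 1.** *An exact Gaussian forecast exists if and only if $P$ is sub-Gaussian. In that case countably many variances suffice.*

Evaluating $\ell_P$ gives the following rates.

| Label distribution | Order of $S_P(\epsilon)$ as $\epsilon\to0$ |
|---|---|
| Sub-Gaussian, not a point mass | $1$ |
| Laplace | $\sqrt{\log(1/\epsilon)}$ |
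| Student $t$ with $\nu$ degrees of freedom | $\epsilon^{-1/(2\nu)}\big/\sqrt{\log(1/\epsilon)}$ |

*Table 2. The implied constants depend on the fixed distribution.*

The exact construction is recursive. With probability $1/3$, a standard normal variable can be generated as a scaled copy of $Y$ plus independent noise. Otherwise it is a random shift of a narrower normal variable, to which the same step applies.

For heavier tails, one could calibrate the bulk and ignore a fraction $t$ of outliers. That bounds the error by $t$, whereas Theorem 1 needs order $t^2$. The forecast must distort the bulk to compensate for the outliers. We show that it can do so at bounded cost against any one test function, and then apply a minimax theorem.

### 4.2 Two Variances Suffice for Bounded Labels

The recursion uses infinitely many variances, some of them very large. For bounded labels neither feature is necessary.

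**Theorem 2.** *Let $Y=Y_0+\tau N$, where $|Y_0|\le1$ and $0\le\tau\le1$.*

1. *For almost every $\theta\in(1,2]$ there is an $s_0$ such that, for every $s\ge s_0$, some exact Gaussian forecast satisfies*
$$\Pr[\sigma=s]=\Pr[\sigma=s/\theta]=\tfrac12 .$$
2. *For a set of ratios $\theta$ of Lebesgue measure at least $1/2$, which depends on the law of $Y_0$, the threshold $s_0$ can be taken to be a universal constant.*

By rescaling, every bounded label that is not constant has an exact forecast whose two standard deviations are at most a universal multiple of its range. No smoothness or symmetry is needed. Given the coin, $B$ can be generated from its quantile function, so the forecast is monotone in the remaining seed.

To see why a second variance helps, define for $z\in\mathbb C$
$$M(z)=\mathbb Ee^{zY_0},\qquad \chi(z)=\frac{M(z)}{M(\operatorname{Re}z)} .$$
With one variance, each zero of $M$ produces a zero of $\mathbb Ee^{zZ}$, but $e^{z^2/2}$ has no zeros. With two variances, one term can cover the zeros of the other. The precise requirement is
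$$\max\{|\chi(z)|,\ |\chi(\theta z)|\}\ \ge\ e^{-K(\operatorname{Im}z)^2}\qquad\text{for all }z\in\mathbb C. \tag{1}$$

**Proposition 4.** *Let $Y$ be as in Theorem 2 and let $\theta\in(1,2]$.*

1. *If an exact forecast has $\sigma\in\{s,s/\theta\}$, then (1) holds with $K=s^2/2$.*
2. *If (1) holds for some $K>0$, then for every $s\ge s_0(K)$ there is an exact forecast with $\sigma$ uniform on $\{s,s/\theta\}$. The threshold depends only on $K$.*

The main difficulty is positivity, since solving the convolution equation does not by itself produce probability distributions. We solve it with entire functions that are controlled uniformly along the real axis, and then invert through a saddle point.

Exceptional ratios do occur. If $Y$ is uniform on $[-1,1]$, then $M(z)=\sinh(z)/z$ vanishes at the nonzero integer multiples of $i\pi$. So every rational ratio fails, although almost every ratio works.

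### 4.3 Finitely Many Variances Do Not Suffice in General

Theorem 2 cannot be extended to the whole class in Corollary 1, even with more variances.

**Theorem 3.** *There is a symmetric, log-concave, sub-Gaussian distribution $P$ for which no exact Gaussian forecast has $\sigma$ in a finite set.*

## 5 Application: Reporting a Learned Distribution as a Gaussian

Our constructions use the label distribution, which in practice has to be estimated. For bounded labels, Gaussian outputs can achieve a calibration error no larger than the estimation error. Let $P_x$ be the label distribution at input $x$, and let $W_1$ denote the Wasserstein-1 distance.

**Corollary 2.** *Suppose each $P_x$ is supported on $[-1,1]$. Let $x\mapsto\hat P_x$ be any measurable estimate, also supported on $[-1,1]$. There is a measurable randomized Gaussian forecaster that depends only on the estimate, uses at most two variances at each input, and satisfies*
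$$\sigma\le C\qquad\text{and}\qquad \mathrm{err}(x)\le W_1(P_x,\hat P_x)\quad\text{for every }x .$$

Any $W_1$ convergence rate for estimating bounded conditional distributions therefore carries over to the individual calibration of Gaussian forecasts of bounded width. Unlike the sufficient condition of Zhao et al., this guarantee does not come with an assumption-free certificate from validation data.

The result also limits what calibration can tell us. Even if the residuals of a randomized forecaster are exactly standard normal for every individual, the labels may have any bounded distribution.

## 6 Related Work

**Individual Calibration.** The definition, the Gaussian model class, the metrics and the trade-off question are due to Zhao et al. (2020). Liu et al. (2023) obtain minimax rates for estimating conditional quantiles under Lipschitz assumptions. Vovk (2012) and Barber et al. (2021) prove limits on distribution-free conditional coverage. Those limits come from not knowing the label distribution. Our lower bound applies even when it is known.

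**Calibrated but Incorrect Forecasts.** Hamill (2001) and Gneiting et al. (2007) give incorrect random forecasts that are nearly or exactly calibrated. Pal (2009) studies the spread of calibrated forecasts. The closest example to our work is that of Levi et al. (2019). They calibrate a Gaussian label with Cauchy forecasts of independent random scale, and remark on a Gaussian variant. Classical scale-mixture identities give other special cases, such as a uniform label with a continuum of variances. We are not aware of an earlier characterization of the possible labels, or of a general construction with finitely many variances.

**Decompositions of the Normal Law.** Cramér's theorem and the role of zeros of characteristic functions are treated by Linnik and Ostrovskii (1977). Stability results going back to Sapogov are reviewed and extended by Bobkov et al. (2015). These concern independent sums, which is the single-variance case here. The median argument in Proposition 1 resembles their tail estimates. Song (2026) writes suitably scaled centered sub-Gaussian variables as sums of three dependent Gaussians. Our representation runs in the other direction and requires independence from $Y$.

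**Deconvolution with Several Kernels.** Using two scales to avoid common zeros is the idea behind two-radius theorems (Zalcman, 1972) and multichannel deconvolution (Casey and Walnut, 1994), where signed solutions are allowed. We borrow the $\bar\partial$ correction of Hörmander (1967), a weighted Cauchy kernel in the manner of Berndtsson and Andersson (1982), and a standard minimum-modulus argument (Levin, 1996). What Theorem 2 adds is nonnegative solutions, with constants uniform over all labels in $[-1,1]$. The recursion in Lemma 2 is a Doeblin-type splitting.

## 7 Conclusion and Future Work

For Gaussian forecasts that may use the label distribution, a trimmed sub-Gaussian norm determines the trade-off between individual calibration and expected standard deviation, up to universal constants. Exact calibration of a non-Gaussian label requires a random variance, and two values are enough when the label is bounded.

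We have not optimized the constants or given a training algorithm. It would be useful to know whether a network with two variance outputs can learn such forecasts at practical widths. Characterizing the unbounded labels that need only finitely many variances also remains open.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Fix $u\in(0,1)$ with $u\ge8\sqrt\epsilon$, and define $z>0$ by $\Phi(-z)=u/16$.

Suppose $2sz<\ell_P(u)$. Whenever $\sigma\le s$, the interval $[\mu-z\sigma,\mu+z\sigma]$ has $P$-mass less than $1-u$. By independence, $\Pr[|Z|>z]\ge u/2$. The error is unchanged when $Z$ is replaced by $-Z$, so we may assume $\Pr[\Phi(Z)\le u/16]\ge u/4$. Then
$$\mathrm{err}\ge\int_{u/16}^{u/4}\Big(\frac u4-r\Big)dr=\frac{9u^2}{512}>\epsilon,$$
a contradiction. Hence $s\ge\ell_P(u)/(2z)$.

Since $\Phi(-z)\le\frac12e^{-z^2/2}$, we have $z\le\sqrt{2\log(8/u)}\le\frac94\sqrt{\log(e/u)}$. Taking the supremum over $u$ gives the first claim. The second follows from Markov's inequality with $s=2\mathbb E\sigma$. ∎

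**Proof of Proposition 2.** If $\Phi(ay+b)\le\Phi(a'y+b')$ for all real $y$, then $a=a'$. So $A$ is a constant $a$. Apply Cramér's theorem to the independent sum $aY+B$. ∎

**Proof of Proposition 3.** By Markov's inequality, the seeds $r\in[1/4,3/4]$ with $\mathbb E|\bar h[x,r](Y)-r|\le4\epsilon$ have measure at least $1/4$. For each such seed, the closed interval $\{y:|\bar h[x,r](y)-r|\le16\epsilon\}$ has $P$-mass at least $3/4$. Since $(\Phi^{-1})'\le5$ on $[1/8,7/8]$, its length is at most $160\,\epsilon\,\sigma(r)$. Thus $\sigma\ge\ell_P(1/4)/(160\epsilon)$ with probability at least $1/4$. ∎

### A.2 Proofs for Section 4.1

**Lemma 1.** *Let $0\le t\le1/4$. Suppose $P$ has median $0$ and $\Gamma_P(t)<1$. Then $P=(1-t')P_0+t'P_1$ for some $t'\in[0,t]$ and distributions $P_0,P_1$ with $\int e^{y^2/8}dP_0(y)\le2$.*

*Proof.* Let $u\in(0,1/2)$ with $u\ge t$. Some closed interval of length at most $\sqrt{\log(e/u)}$ has mass at least $1-u>1/2$, and it must contain the median. Hence $\Pr[Y^2>\log(e/u)]\le u$.

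Let $P_0$ be $P$ conditioned on $Y^2\le\log(e/t)$, with $P_0=P$ if $t=0$. The discarded mass $t'$ is at most $t$. We have $P_0(y^2>v)\le2e^{1-v}$ for all $v\ge0$. This is trivial for $v\le\log(2e)$ and for $v>\log(e/t)$, and in between it follows from the tail bound. Therefore
$$\int e^{y^2/8}dP_0\le1+\int_0^\infty\tfrac18e^{v/8}\cdot2e^{1-v}\,dv=1+\tfrac{2e}{7}<2.\qquad∎$$

**Lemma 2.** *Suppose $\mathbb Ee^{Y^2/8}\le2$. There is an exact forecast $(A_0,B_0)$ such that $A_0$ takes countably many values and $\mathbb E[1/A_0]\le24$. It has the form $B_0=B'+2\sqrt3\,A_0N$, with $N$ independent of $(A_0,B')$.*

*Proof.* For all real $z,y$,
$$\frac{\phi_{1/4}(z-y)}{\phi_{1/2}(z)}=\sqrt2\,e^{2y^2-(z-2y)^2}\le\sqrt2\,e^{2y^2}.$$
So the density $f$ of $Y/4+N/2$ satisfies $f\le2\sqrt2\,\phi_{1/2}\le3\phi_{1/2}$. Write $\phi_{1/2}=\frac13f+\frac23g$, where $g$ is a probability density. Convolving with $\phi_{1/2}$ gives, for $G\sim g$,
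$$\mathrm{law}(N)=\tfrac13\,\mathrm{law}\Big(\tfrac14Y+\tfrac{\sqrt3}2N\Big)+\tfrac23\,\mathrm{law}\Big(G+\tfrac1{\sqrt2}N\Big). \tag{2}$$

Take $G_0,G_1,\ldots\sim g$ and an integer $J\ge0$ with $\Pr[J=k]=\frac13(\frac23)^k$, independent of each other and of $Y$. Set
$$A_0=\tfrac14\,2^{-J/2},\qquad B'=\sum_{i<J}2^{-i/2}G_i,\qquad B_0=B'+2\sqrt3\,A_0N .$$
Substitute (2) repeatedly into its own last term. After $n$ uses, $\mathcal N(0,1)$ equals the law of $A_0Y+B_0$ restricted to the event $\{J<n\}$, plus a nonnegative measure of mass $(2/3)^n$. Letting $n\to\infty$ proves exactness. Finally, $\mathbb E2^{J/2}=3+2\sqrt2<6$. ∎

Let $\mathcal F$ be the set of 1-Lipschitz functions on $[0,1]$ with integral zero. It is convex, and compact in the uniform norm. By Kantorovich–Rubinstein duality, $\mathrm{err}=\max_{f\in\mathcal F}\mathbb Ef(\Phi(Z))$.

**Lemma 3.** *Let $f\in\mathcal F$, $h=f\circ\Phi$, and $m=\sup_z\int_z^{z+1}\max(h,0)$. There is a random pair $(A_1,B_1)$ with $A_1>0$ such that*
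$$\mathbb E[1/A_1]\le C\qquad\text{and}\qquad\mathbb Eh(A_1N+B_1)\le-m^2/1024 .$$

*Proof.* We have $\mathbb Eh(N)=0$, $|h(z)-h(z')|\le|\Phi(z)-\Phi(z')|$, and $m\le1/2$. If $m=0$, take $(A_1,B_1)=(1,0)$. Otherwise define $z_0>1$ by $\Phi(-z_0)=m/8$. Mills' inequality gives
$$\phi(z)\ge z_0m/8\qquad\text{for }|z|\le z_0. \tag{3}$$
The statement is invariant under replacing $h(z)$ by $h(-z)$, so we may reflect when convenient.

*Step 1: locate a set on which $h$ is large.* We find $z_1\in[-1/2,z_0]$ and a closed set $I\subset[z_1,z_1+1]$ such that, with $p=\min\{1,m/\phi(z_1+1)\}$,
$$h\ge m/8\ \text{ on }I,\qquad p\int_Ih\phi\ge m^2/128. \tag{4}$$

Suppose first that $\max\{h(z_0),h(-z_0)\}\ge m/4$, and reflect so that $h(z_0)\ge m/4$. Take $z_1=z_0$ and $I=[z_0,z_0+1]$. Then $h\ge m/8$ on $I$. Since $\Phi(-z_0-1)\le e^{-z_0}\Phi(-z_0)$, we have $m/16\le\int_I\phi\le m/8$. In particular $\phi(z_0+1)\le m/8$, so $p=1$ and (4) follows.

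In the remaining case, $h<3m/8$ outside $[-z_0,z_0]$. Choose $z_1$ with $\int_{z_1}^{z_1+1}\max(h,0)\ge7m/8$, and reflect so that $z_1\ge-1/2$. Let $I=[z_1,z_1+1]\cap\{h\ge3m/8\}$. Then $\int_Ih\ge m/2$ and $I\subset[-z_0,z_0]$, so $z_1\le z_0$. On $I$ we have both $\phi\ge\phi(z_1+1)$ and $\phi\ge m/8$. Hence $p\phi\ge m/8$ there, and (4) follows.

*Step 2: choose a scale fine enough to resolve $I$.* Let $\rho=c_0m/\phi(z_1)$, where $c_0\le1/16$ is a small universal constant. By (3), $\rho\le1/(2z_0)\le1/2$. For $z\in I$ we have $\rho|z|\le1$ and $\phi(z)\le2\phi(z_1)$. Thus $\phi(z+\rho y)\le2\phi(z_1)e^{|y|}$ for all $y$, and
$$|\mathbb Eh(z+\rho N)-h(z)|\le2c_0m\,\mathbb E\big[|N|e^{|N|}\big].$$
Fix $c_0$ so that the right side is at most $m/16$. Then, for $z\in I$,
$$\mathbb Eh(z+\rho N)\ge\tfrac12h(z),\qquad \phi_{1-\rho^2}(z)\ge e^{-2/3}\phi(z)\ge\tfrac12\phi(z). \tag{5}$$

*Step 3: represent the normal law, using the fine scale rarely.* Take independent $U\sim\mathcal N(0,\frac12)$, $U'\sim\mathcal N(0,\frac12-\rho^2)$, and a coin with success probability $p$. Let $E$ be the event that the coin succeeds and $U\ge(z_1-1)/2$. Define
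$$(\tilde A,\tilde B)=\begin{cases}(\rho,\ U+U')&\text{on }E,\\ (1/\sqrt2,\ U)&\text{otherwise.}\end{cases}$$
Given $U$ and the coin, $\tilde AN+\tilde B$ has law $\mathcal N(U,\frac12)$ in both cases. So it is standard normal. Using $p\le m/\phi(z_1+1)$ and the Gaussian tail bound,
$$\mathbb E[1/\tilde A]\le\sqrt2+\frac{\Pr[E]}\rho\le\sqrt2+\frac1{c_0}\exp\Big(z_1+\frac12-\frac{\max(z_1-1,0)^2}4\Big)\le C .$$

*Step 4: delete the fine components centered in $I$.* Let $D=E\cap\{U+U'\in I\}$. Then $\Pr[D]\le\phi_{3/4}(0)<1/2$. Given $U+U'=z\in I$, the variable $U$ is normal with mean $z/(2-2\rho^2)\ge(z_1-1)/2$. So $E$ has conditional probability at least $p/2$. By (4) and (5),
$$\mathbb E\big[h(\tilde AN+\tilde B)\mathbf 1_D\big]\ge\int_I\frac{h}2\cdot\frac p2\cdot\frac\phi2\ \ge\ \frac{m^2}{1024}.$$
The expectation without the indicator is zero. So the law of $(\tilde A,\tilde B)$ conditioned on the complement of $D$ has both required properties. ∎

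**Proof of Theorem 1.** The lower bound is Proposition 1. For the upper bound we prove the following claim, with universal $C_1,C_2$:

> If $0\le t\le1/4$ and $\Gamma_P(t)<1$, some forecast has $\mathbb E\sigma\le C_1$ and $\mathrm{err}\le C_2t^2$.

To deduce the theorem, take $t=c\sqrt\epsilon$ with $c=\min\{1/4,C_2^{-1/2}\}$. Apply the claim to $Y/\gamma$ for each $\gamma>\Gamma_P(t)$, and scale the forecast back.

To prove the claim, translate so that $0$ is a median and decompose $P$ by Lemma 1. Let $(A_0,B_0)$ be the forecast of Lemma 2 for $P_0$. If $t=0$ we are done, so assume $t>0$.

Fix $f\in\mathcal F$. Take $h$, $m$ and an independent pair $(A_1,B_1)$ from Lemma 3, and set
$$A=A_1A_0,\qquad B=A_1B_0+B_1 .$$
Then $\mathbb E[1/A]\le C_1$ for a universal $C_1\ge24$. Under $P_0$, the residual $AY+B$ has the law of $A_1N+B_1$, so its expected $h$-value is at most $-m^2/1024$.

Next we bound the contribution of $P_1$. Consider a normal density with standard deviation $\varsigma$. Partition the line into unit intervals, with an endpoint at the mean. The suprema of the density over these intervals sum to at most $1+1/\varsigma$. Hence its integral against $h$ is at most $m(1+1/\varsigma)$. For fixed $y$, conditionally on $(A_0,B',A_1,B_1)$, the variable $Ay+B$ is normal with standard deviation $2\sqrt3A$. Therefore $\mathbb Eh(Ay+B)\le(1+C_1)m$ for every $y$.

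Combining the two parts, under $P$ we have
$$\mathbb Ef(\Phi(AY+B))\le-\frac{m^2}{2048}+(1+C_1)\,t\,m\le512(1+C_1)^2t^2. \tag{6}$$

Let $\mathcal K$ be the convex set of laws of $(A,B)$ with $\mathbb E[1/A]\le C_1$. We use the following form of the minimax theorem (Fan, 1953). If a real function on $\mathcal K\times\mathcal F$ is affine in each argument and continuous in the argument from the compact convex set $\mathcal F$, then $\inf_{\mathcal K}\max_{\mathcal F}=\max_{\mathcal F}\inf_{\mathcal K}$. The left side of (6) is such a function. So $\inf_{\mathcal K}\mathrm{err}\le512(1+C_1)^2t^2$, and the claim holds with $C_2=513(1+C_1)^2$. ∎

**Proof of Corollary 1.** Suppose an exact forecast exists. Its $\sigma$ has a finite median, so $\Gamma_P(0)<\infty$ by Proposition 1. Lemma 1 with $t=0$, after translation and scaling, shows that $P$ is sub-Gaussian. The converse is Lemma 2 after scaling. ∎

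### A.3 Proofs for Section 4.2

Throughout this subsection, $z=\lambda+i\xi$. Let $\mathbb E_\lambda$ denote expectation under the law of $Y_0$ reweighted by $e^{\lambda y}/M(\lambda)$. Then $\chi(z)=\mathbb E_\lambda e^{i\xi Y_0}$, so $|\chi|\le1$.

**Lemma 4.** *For $K\ge168$, the set of $\theta\in(1,2]$ for which (1) fails has measure at most $Ce^{-K/240}$.*

*Proof.* The set is relatively open, hence measurable. Call $z$ *bad* if $|\chi(z)|<e^{-K\xi^2/4}$. If (1) fails at $z$, then both $z$ and $\theta z$ are bad.

*Step 1: bad points lie in few vertical strips.* Let $v(\lambda)=(\log M)''(\lambda)\le1$ be the variance of $Y_0$ under $\mathbb E_\lambda$. The mean $(\log M)'$ stays in $[-1,1]$, so $\int_{\mathbb R}v\le2$. The derivative $v'$ is the third central moment, so $|v'|\le2v$.

If $\xi^2v(\lambda)\le1$, then
$$|\chi(z)|\ge1-\tfrac12\xi^2v(\lambda)\ge e^{-\xi^2v(\lambda)}\ge e^{-\xi^2}.$$
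Every bad point therefore has $\xi^2v(\lambda)>1$, and in particular $|\xi|>1$.

For $T\in\{1,2,4,\ldots\}$, let $\mathcal B_T$ be the set of bad points with $T\le|\xi|\le4T$. If (1) fails at $z$, then $z$ and $\theta z$ lie in a common $\mathcal B_T$. For $z\in\mathcal B_T$, the integer $n=\lfloor\lambda\rfloor$ satisfies $\int_n^{n+1}v\ge e^{-2}/(16T^2)$. At most $32e^2T^2$ integers have this property.

*Step 2: bad points are very close to zeros.* Fix such an $n$. Put $\varrho=5T$ and $F(w)=M(n+w)/M(n)$. Then $F(0)=1$ and $|F(w)|\le e^{|w|}$. Jensen's formula at radius $4\varrho$ shows that $F$ has at most $6\varrho$ zeros $w_k$ in $|w|<2\varrho$, counted with multiplicity. Write
$$F(w)=F_1(w)\prod_k\frac{2\varrho(w-w_k)}{4\varrho^2-\overline{w_k}\,w}.$$
In that disc $F_1$ has no zeros, $|F_1|\le e^{2\varrho}$, and $|F_1(0)|\ge1$. Harnack's inequality for $2\varrho-\log|F_1|$ gives $|F_1|\ge e^{-4\varrho}$ on $|w|\le\varrho$. On this smaller disc, each factor in the product has modulus at least $|w-w_k|/(3\varrho)$.

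Let $\eta=e^{-KT/240}$. If $|w|\le\varrho$ and $|w-w_k|\ge3\varrho\eta$ for all $k$, then
$$|F(w)|\ge e^{-4\varrho}\eta^{6\varrho}=e^{-20T-KT^2/8}\ge e^{1-KT^2/4},$$
where the last step uses $K\ge168$. On the other hand, a point $z\in\mathcal B_T$ with $\lfloor\lambda\rfloor=n$ satisfies $|z-n|\le\varrho$ and $|F(z-n)|\le e|\chi(z)|<e^{1-KT^2/4}$. So it lies within $3\varrho\eta$ of some $n+w_k$. Hence $\mathcal B_T$ is covered by at most $CT^3$ discs of radius $15T\eta$.

*Step 3: few ratios connect two discs.* Fix an ordered pair of these discs. Suppose $z,z'\in\mathcal B_T$ lie in the first, and $\theta z,\theta'z'$ lie in the second, with $\theta,\theta'\in(1,2]$. Then
$$T|\theta-\theta'|\le|\theta z-\theta'z'|+\theta'|z'-z|\le90T\eta .$$
Summing over pairs of discs and over $T$, the failing ratios have measure at most $\sum_TCT^6e^{-KT/240}\le Ce^{-K/240}$. ∎

Now fix $\theta\in(1,2]$, and put $M_1(z)=M(z)$ and $M_2(z)=M(\theta z)$. For real $\lambda,\nu$,
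$$|M_j(z)|\le M_j(\lambda),\qquad M_j(\lambda)\le e^{2|\lambda-\nu|}M_j(\nu). \tag{7}$$

**Lemma 5.** *Assume (1), and let $(p_1,p_2)$ be $(\frac13,\frac23)$ or $(\frac23,\frac13)$. There are entire functions $q_1,q_2$, real on $\mathbb R$, such that $M_1q_1+M_2q_2=1$ and*
$$|M_j(\lambda)\,q_j(\lambda+i\xi)-p_j|\le\tfrac1{12}+L|\xi|e^{L\xi^2}\qquad\text{for all }\lambda,\xi\in\mathbb R. \tag{8}$$
*The constant $L$ depends only on $K$.*

*Proof. Step 1: a smooth solution.* Let $\chi_1(z)=\chi(z)$, $\chi_2(z)=\chi(\theta z)$, and $D=|\chi_1|^2+|\chi_2|^2$. By (1), $D\ge e^{-2K\xi^2}$. Define
$$\psi_j(z)=\frac{\overline{\chi_j(z)}}{D(z)\,M_j(\lambda)},\qquad\text{so that}\qquad M_1\psi_1+M_2\psi_2=1 .$$
Since $|Y_0|\le1$, the first partial derivatives of $\chi_j$ are bounded by $4$. Hence $|\nabla D|\le C\sqrt D$. Write $\bar\partial=\frac12(\partial_\lambda+i\partial_\xi)$. Using $|\chi_j|\le\min\{1,\sqrt D\}$ and $|(\log M_j)'(\lambda)|\le2$, we get
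$$M_j(\lambda)\big(|\psi_j|+|\bar\partial\psi_j|\big)\le C/D\le Ce^{2K\xi^2}.$$

Let $\omega=\psi_2\bar\partial\psi_1-\psi_1\bar\partial\psi_2$ and $W=M_1M_2$. Then $W(\lambda)|\omega(z)|\le Ce^{4K\xi^2}$. Since $M_1\bar\partial\psi_1+M_2\bar\partial\psi_2=0$, we also have
$$M_2\,\omega=\bar\partial\psi_1,\qquad M_1\,\omega=-\bar\partial\psi_2. \tag{9}$$

*Step 2: an entire solution.* Put $\kappa=4K+1$. Writing $w=\nu+i\zeta$, define
$$u(z)=\frac1\pi\iint\frac{\omega(w)}{z-w}\,\exp\big(-\kappa(z-\nu)^2-\kappa\zeta^2\big)\,d\nu\,d\zeta .$$
The exponential factor has modulus $\exp(\kappa\xi^2-\kappa(\lambda-\nu)^2-\kappa\zeta^2)$. By (7),
$$W(\lambda)|u(z)|\le Ce^{\kappa\xi^2}\iint\frac{e^{4|\lambda-\nu|-(\lambda-\nu)^2-\zeta^2}}{|z-w|}\,d\nu\,d\zeta\le Ce^{\kappa\xi^2}.$$
The last bound is uniform in $z$, because the numerator has universally bounded supremum and integral.

The exponential factor is entire in $z$ and equals $1$ at $z=w$. Also, $1/(\pi z)$ is a fundamental solution of $\bar\partial$. The estimate above justifies Fubini's theorem, which gives $\bar\partial u=\omega$ in the sense of distributions. By (9), the functions
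$$Q_1=\psi_1-M_2u,\qquad Q_2=\psi_2+M_1u$$
satisfy $\bar\partial Q_j=0$. By Weyl's lemma they agree almost everywhere with entire functions, for which we keep the same names. For a universal $C_3$,
$$M_1Q_1+M_2Q_2=1,\qquad M_j(\lambda)|Q_j(z)|\le C_3e^{\kappa\xi^2}.$$

*Step 3: prescribe the values on the real axis.* Choose a universal $\beta>0$ such that $\delta=\mathbb Ee^{2\beta|N|}-1$ satisfies $(1+C_3)\delta\le1/12$. Define the entire functions
$$k_j(z)=p_j\int_{\mathbb R}\frac{\phi_{\beta^2}(z-\nu)}{M_j(\nu)}\,d\nu,\qquad \Delta=1-M_1k_1-M_2k_2 .$$
By (7),
$$|M_j(\lambda)k_j(\lambda)-p_j|\le p_j\delta,\qquad M_j(\lambda)|k_j(z)|\le2e^{\xi^2/(2\beta^2)}.$$
Hence $|\Delta(\lambda)|\le\delta$ and $|\Delta(z)|\le5e^{\xi^2/(2\beta^2)}$.

Set $q_j=k_j+\Delta Q_j$. Then $M_1q_1+M_2q_2=1$, and
$$|M_j(\lambda)q_j(\lambda)-p_j|\le\tfrac1{12},\qquad M_j(\lambda)|q_j(z)|\le L'e^{L'\xi^2},$$
where $L'$ depends only on $K$. Replacing $q_j(z)$ by $\frac12\big(q_j(z)+\overline{q_j(\bar z)}\big)$ preserves these three facts and makes $q_j$ real on $\mathbb R$.

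Cauchy's estimate on unit discs, together with (7), gives $M_j(\lambda)|q_j'(z)|\le Le^{L\xi^2}$ for some $L=L(K)$. Integrating from $\lambda$ to $\lambda+i\xi$ proves (8). ∎

**Proof of Proposition 4.** Put $a=1/s$, $a_1=a$ and $a_2=\theta a$.

*Part 1.* Let $H_j(z)=\mathbb E[e^{z(B+\tau a_jN)}\mathbf 1_{A=a_j}]$. Exactness and Tonelli's theorem show that $H_j$ is finite on $\mathbb R$. Therefore, for all complex $z$,
$$e^{z^2/2}=\sum_jM(a_jz)H_j(z),\qquad|H_j(z)|\le H_j(\lambda).$$
Taking moduli gives $e^{(\lambda^2-\xi^2)/2}\le e^{\lambda^2/2}\max_j|\chi(a_jz)|$. Replacing $z$ by $sz$ gives (1) with $K=s^2/2$.

*Part 2.* Take $q_j$ and $L$ from Lemma 5. Choose $s_0(K)\ge3$ so that, for all $s\ge s_0(K)$,
$$La^2\le\tfrac18,\qquad\sqrt2\,La\,\mathbb E\big[|N|e^{N^2/4}\big]\le\tfrac1{12}. \tag{10}$$
Let $v_j=1-\tau^2a_j^2\in[\frac12,1]$ and $G_j(z)=e^{v_jz^2/2}q_j(az)$. By (8) and (10), $|G_j(z)|=O((1+|\xi|)e^{-\xi^2/8})$, locally uniformly in $\lambda$. By Cauchy's theorem, the integral
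$$g_j(b)=\frac1{2\pi}\int_{\mathbb R}e^{-b(\lambda+i\xi)}\,G_j(\lambda+i\xi)\,d\xi,\qquad b\in\mathbb R,$$
does not depend on $\lambda$. It is real by conjugate symmetry. Taking $\lambda=\pm1$ shows that it is integrable. Taking $\lambda=0$ and using Fourier inversion gives $\int e^{i\xi b}g_j(b)\,db=G_j(i\xi)$.

For positivity, take $\lambda=b/v_j$. Completing the square gives
$$g_j(b)=\phi_{v_j}(b)\ \mathbb E\,q_j\Big(\frac{ab}{v_j}+\frac{iaN}{\sqrt{v_j}}\Big).$$
By (8) and (10),
$$M_j(ab/v_j)\,\frac{g_j(b)}{\phi_{v_j}(b)}\ \ge\ p_j-\tfrac1{12}-\tfrac1{12}\ >\ 0 .$$
Also $\int g_j=q_j(0)$, and $q_1(0)+q_2(0)=1$. So $\Pr[A=a_j,\ B\in db]=g_j(b)\,db$ defines a forecast. It is exact, because
$$\mathbb Ee^{i\xi Z}=\sum_jM_j(ia\xi)\,e^{-\tau^2a_j^2\xi^2/2}\,e^{-v_j\xi^2/2}\,q_j(ia\xi)=e^{-\xi^2/2}.$$

Finally, (8) gives $|\Pr[A=a_1]-p_1|\le1/12$. This probability is below $1/2$ when $p_1=1/3$, and above $1/2$ when $p_1=2/3$. A suitable mixture of the two exact forecasts is exact and has $\Pr[A=a_1]=1/2$. ∎

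**Proof of Theorem 2.** By Lemma 4, almost every $\theta$ satisfies (1) for some $K$. For one sufficiently large universal $K$, the ratios satisfying (1) have measure at least $1/2$. Apply part 2 of Proposition 4. ∎

### A.4 Proofs for Section 4.3

**Proof of Theorem 3.** Consider the countably many pairs $(K,U)$ in which $K$ is a positive integer and $U\subset(1,\infty)$ is a finite union of open intervals with rational endpoints and total length at most $1/K$. List them as $(K_n,U_n)_{n\ge1}$, with each pair occurring infinitely often. Define
$$d(\lambda)=1+\sum_{n\ge1}K_n\mathbf 1\{|\lambda|\in2^nU_n\},\qquad\Psi(\lambda)=\int_0^\lambda d(\nu)\,d\nu .$$
The sum is locally finite, and $\Psi$ is an odd increasing bijection of $\mathbb R$. For $\lambda\ge0$,
$$\Psi(\lambda)\le\lambda+\sum_{n:\,2^n\le\lambda}2^n\le3\lambda .$$
Let $V(0)=0$ and $V'=\Psi^{-1}$. Then $V$ is even and convex, and $V(y)\ge y^2/6$. Let $P$ have density proportional to $e^{-V}$. It is symmetric, log-concave and sub-Gaussian.

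Let $P^{(\lambda)}$ have density proportional to $e^{\lambda y-V(y)}$. Its mode is $y_*=\Psi(\lambda)$. Suppose $d\ge K\ge1$ on $[\lambda-1,\lambda+1]$. Then $|V'(y)-\lambda|\le|y-y_*|/K$ for $|y-y_*|\le K$. So on $|y-y_*|\le\sqrt K$ the density is at least $e^{-1/2}$ times its maximum, and the maximum is at most $1/\sqrt K$. Among densities with this bound, the uniform density on an interval of length $\sqrt K$ has the least variance. Hence
$$\operatorname{Var}(P^{(\lambda)})\ge K/12. \tag{11}$$

Now suppose an exact forecast has $A\in\{a_1,\ldots,a_k\}$. Choose $\gamma$ with $\gamma a_j>1$ for all $j$, and an integer $K>12/\min_ja_j^2$. Choose a listed pair $(K,U)$ such that $U$ contains every $\gamma a_j$. Take $n$ with $(K_n,U_n)=(K,U)$ and put $\lambda=2^n\gamma$. If $n$ is large enough, $2^nU$ contains $[a_j\lambda-1,a_j\lambda+1]$ for every $j$.

Reweight the joint law of $(A,B,Y)$ by $e^{\lambda Z-\lambda^2/2}$. Under the new law $Z\sim\mathcal N(\lambda,1)$, and the conditional law of $Y$ given $(A,B)$ is $P^{(\lambda A)}$. By the law of total variance and (11),
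$$1=\operatorname{Var}(Z)\ge\min_j\,a_j^2\operatorname{Var}(P^{(\lambda a_j)})\ge\frac K{12}\min_ja_j^2>1,$$
a contradiction. ∎

### A.5 Proofs for Section 5

**Proof of Corollary 2.** Fix a universal $s\ge2$ at least as large as the threshold in part 2 of Theorem 2. Let $\mathcal G$ be the set of triples $(Q,\theta,\pi)$ such that:

- $Q$ is a distribution on $[-1,1]$, and $\theta\in[1,2]$;
- $\pi$ is a law of $(A,B)$ whose first marginal is $\frac12\delta_{1/s}+\frac12\delta_{\theta/s}$;
- $\pi$ is exact for $Q$.

These conditions are preserved under weak limits. The laws $\pi$ are tight, since $|B|\le|Z|+1$. So $\mathcal G$ is compact, and by Theorem 2 it contains a triple for every $Q$. A continuous surjection between compact metric spaces has a Borel right inverse. This gives a Borel choice $Q\mapsto\pi_Q$.

At input $x$, draw $(A,B)$ from $\pi_{\hat P_x}$. Then $\sigma\le s$ and $A\le1$. Couple $Y\sim P_x$ and $\hat Y\sim\hat P_x$ optimally, independently of $(A,B)$. Since $\Phi(A\hat Y+B)$ is uniform,
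$$\mathrm{err}(x)\le\mathbb E\big|\Phi(AY+B)-\Phi(A\hat Y+B)\big|\le\mathbb E|Y-\hat Y|=W_1(P_x,\hat P_x).\qquad∎$$
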